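# Exact Recovery of Overlapping Bicliques in GF[q]

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover a $GF[q]$-sum of planted, possibly overlapping bicliques from a noisy $N\times M$ matrix, $M\le N$. Ramon, Miettinen, and Vreeken gave conditions for approximately recovering one biclique of logarithmic size. We obtain exact recovery for every rank. Our only assumption is that the planted matrix has $\lambda$ disjoint row bases and $\lambda$ disjoint column bases. For one biclique this says that both sides have size at least $\lambda$. Under Erdős-Rényi noise of any fixed density $0<p<1-1/q$, we prove that recovery at rank $r$ has a sharp threshold at $\lambda=\log(Nr)/\log(1/z)+O(\log\log N)$, where $z$ is an explicit function of $p$ and $q$. Under two Barabási-Albert models, a constant $\lambda$ suffices, even when the rank is linear in $N$. Our algorithm runs in quasi-polynomial time for polylogarithmic rank in the first case, and in polynomial time for fixed rank in the second.

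## 1 Introduction

This paper asks when a collection of planted bicliques can be recovered without error from a noisy graph. We observe $B=L+A$ over $GF[q]$, where $A$ is random and $L$ is a sum of at most $r$ bicliques, that is, of rank-1 matrices $uv$. The noise can both create and destroy edges, and the bicliques can cancel where they overlap.

Ramon, Miettinen, and Vreeken [11] studied the case $r=1$. Their main result is that the best-fitting biclique is close to the planted one once $|u|$ and $|v|$ are of logarithmic size. They consider Erdős-Rényi noise of density $p<1/2$ and two kinds of Barabási-Albert noise. They give no lower bound, and they name a theory for several interacting bicliques as the main open direction.

With several bicliques, the sizes of the factors are no longer the right parameter. Factorizations are not unique, and two large bicliques may cancel in all but one row. We therefore recover the matrix $L$ itself. We call $L$ *$\lambda$-thick* if it has $\lambda$ disjoint row bases and $\lambda$ disjoint column bases. For Erdős-Rényi noise we determine the thickness needed for exact recovery, including the leading constant, for every rank, every field, and every fixed $0<p<1-1/q$ (Theorem 1). For the Barabási-Albert models we show that constant thickness is enough at every rank (Theorems 2 and 3). For the Barabási-Albert degree distribution, this replaces the condition $|u|,|v|\gg\log N$ of [11] by a constant, already for one biclique.

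Some restriction on the candidates is needed even for $r=1$. If $M=N$ and $p$ is constant, a single row of $B$ is a rank-1 matrix that explains about $pN$ non-zero cells, far more than a biclique of logarithmic size does. We therefore read the results of [11] as comparing only bicliques with two large sides, as the proof of their Lemma 6 does. Likewise, we compare only thick matrices.

## 2 Related Work

Over $GF[2]$, one biclique under Erdős-Rényi noise is a planted dense subgraph. Hajek, Wu, and Xu [6] give sharp recovery conditions for one community of known size. Chen and Xu [3] treat many disjoint clusters, up to constant factors. Huleihel [7] determines, up to a constant factor, when a copy of an arbitrary but known graph can be located exactly. In our setting the sizes, the overlaps, and the non-zero values are all unknown.

For low-rank matrices over finite fields, Tan, Balzano, and Draper [13] find sharp limits for recovery from random linear measurements. The work closest to ours is by Yan et al. [14, Theorem B.1]. They assume that every $t$-dimensional subspace of the row or column space has support of size at least $\lambda t$. By Edmonds' base packing theorem [4], this is equivalent to $\lambda$-thickness. They show that a random $O(\log N/\lambda)$ fraction of the entries then identifies the matrix among all matrices of at most its rank. Their observed entries are error-free and their constant is unspecified. We allow errors at unknown positions and find the exact constant. Our proof also covers errors and missing entries together.

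Several of our tools are borrowed. Step 1 of Lemma 2 is the random contraction method of Karger [9], applied to the rows of a matrix. Golovnev, Regev, and Weinstein [5] count low-rank matrices through sparse row and column bases. Estimation by weighted pairwise tests follows Birgé [1]. Our lower bound uses a block construction of the kind used by Candès and Tao [2]. In Section 3.4 we use a standard switching argument (see e.g. [10]), and the sparsity we prove there parallels a bound on cliques by Janson, Łuczak, and Norros [8]. The main new ingredient is Lemma 2, which balances the cost of describing $L'$ from $L$ against that of describing $L$ from $L'$.

## 3 Identifying Sums of Bicliques

We first prove a counting lemma that does not depend on the noise. We then apply it to each of the three noise models.

### 3.1 A Generic Strategy

Throughout, $M\le N$, $r\ge1$ and $\lambda\ge2$ are integers, logarithms are natural, and $\Lambda=\log(Nr)$. Matrix arithmetic is over $GF[q]$, and $[n]=\{1,\dots,n\}$. We write $X_i$ for row $i$ of $X$ and $X[I,J]$ for a submatrix. As in [11], $|X|$ counts the non-zero cells of $X$, and $|X\setminus Y|$ counts the cells that are non-zero in $X$ and zero in $Y$.

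**Definition 1.** *A matrix is $\lambda$-thick if there are $\lambda$ disjoint sets of row indices that each index a basis of its row space, and likewise for the columns. We denote by $\mathcal L$ the set of $\lambda$-thick $N\times M$ matrices of rank at most $r$. It includes the zero matrix.*

A non-zero biclique $uv$ is $\lambda$-thick exactly when $|u|,|v|\ge\lambda$. A sum of bicliques is $\lambda$-thick if, for example, each has $\lambda$ rows and $\lambda$ columns of its own, however they overlap elsewhere.

An *information set* of a subspace $V\subseteq GF[q]^M$ is a set $J$ of coordinates such that restriction to $J$ is a bijection from $V$ to $GF[q]^J$. The column bases of a matrix are exactly the information sets of its row space. For every subspace that has $\lambda$ disjoint information sets, we fix one such family. Every non-zero vector of such a subspace has at least $\lambda$ non-zero entries.

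The row spaces of $L$ and $L'$ are always denoted by $R$ and $R'$.

**Lemma 1.** *Distinct $L,L'\in\mathcal L$ satisfy $|L'-L|\ge\lambda$.*

*Proof.* Otherwise some row basis of $L$ and some row basis of $L'$ avoid all rows in which the matrices differ. Then $R=R'$. A non-zero row of $L'-L$ thus lies in $R$ and has at least $\lambda$ non-zero entries, a contradiction. □

**Definition 2.** *For a matrix $X$ and a subspace $V$, let $X\bmod V$ be the matrix whose $i$th row is a vector of $X_i+V$ with the fewest non-zero entries, with ties broken lexicographically. For $L,L'\in\mathcal L$, let*
$$h(L,L')=\bigl|(L'-L)\setminus(L\bmod R')\bigr| .$$

Thus $h(L,L')$ counts the changed cells that are not revealed by rounding each row of $L$ to a nearest vector of $R'$.

**Lemma 2.** *Let $\eta=4\Lambda/\lambda+6\log(q\lambda)+11$. For distinct $L,L'\in\mathcal L$ with $w=|L'-L|$, let*
$$\ell(L,L')=\frac{\bigl(w+h(L,L')-h(L',L)\bigr)\Lambda+w\eta}{\lambda}. \tag{1}$$
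*Then every $L\in\mathcal L$ satisfies $\sum_{L'\in\mathcal L\setminus\{L\}}e^{-\ell(L,L')}\le1$.*

*Proof.* We describe a random procedure that knows $L$ and outputs at most one matrix. It aborts if a step is undefined. We show that it outputs each $L'$ with probability at least $e^{-\ell(L,L')}$, which proves the lemma. The *cost* of an event is minus the logarithm of its probability.

A *$t$-guess* on $n$ cells fills them with values $X$ drawn with probability proportional to $(qt)^{-|X|}$. The normalizing sum is at most $(1+1/t)^n$, so obtaining a given $X$ costs at most
$$|X|\log(qt)+n/t. \tag{2}$$
Guessing one cell uniformly costs $\log q$.

For the analysis, fix $L'$ and put
$$D=L'-L,\qquad G=L\bmod R',\qquad G'=L'\bmod R,\qquad F=D-G'.$$
Write $h=|D\setminus G|=h(L,L')$, $h'=|D\setminus G'|=h(L',L)$, and $\omega=w/\lambda$. By Lemma 1, $\omega\ge1$. Since $-D_i\in L_i+R'$ and $D_i\in L'_i+R$, we have
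$$|G_i|\le|D_i|,\qquad |G'_i|\le|D_i|,\qquad F_i\in R,\qquad |F_i|\le2|D_i|. \tag{3}$$

Let $T$ be the set of indices of the non-zero rows of $D$, so $|T|\le w$. Exactly $w-h'$ cells are non-zero in both $D$ and $G'$. If a row $i\in T$ has no such cell, then $F_i\neq0$, and (3) gives $|D_i|\ge\lambda/2$. Hence
$$|T|\le w-h'+2\omega. \tag{4}$$

Steps 1 to 4 of the procedure find $R'$, and Step 5 finds $L'$.

*Step 1: confine the lightly changed rows.* Draw an integer $a\ge1$ with probability $1/(a(a+1))$. Start with the subspace $Y=\{0\}$, and let $U$ denote the current set $\{i\mid L_i\notin Y\}$. While $|U|>2a$, pick $i\in U$ uniformly and replace $Y$ by the span of $Y$ and $L_i$.

Call this step successful if $a=|T|$ and no picked index lies in $T$. Suppose $a=|T|$, and let $\alpha=a/\lambda\le\omega$. When $Y$ has codimension $t$ in $R$, each row basis of $L$ has at least $t$ rows outside $Y$, so $|U|\ge\lambda t$. The next pick therefore lies in $T$ with probability at most $x_t=\min(1/2,\alpha/t)$. Each codimension occurs at most once, and
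$$-\sum_{t=1}^r\log(1-x_t)\le\sum_{t=1}^r(x_t+x_t^2)\le\alpha(1+\log r)+\int_0^\infty\min\Bigl(\frac12,\frac\alpha t\Bigr)^2dt=\alpha(\log r+2).$$
Drawing $a=|T|$ costs at most $2\log(w+1)\le2\omega\log(\lambda+1)\le\omega(2\log\lambda+1)$. By (4), success costs at most
$$c_1=\frac{w-h'}{\lambda}\log r+\frac{2\omega}{\lambda}\log r+\omega(2\log\lambda+3).$$

From now on, condition on any successful outcome. Then $Y\subseteq R'$, because $Y$ is spanned by unchanged rows. If $i\in T\setminus U$, then $L_i\in R'$, so $D_i$ is a non-zero vector of $R'$ and $|D_i|\ge\lambda$. Thus
$$|U|\le2w,\qquad |T\setminus U|\le\omega. \tag{5}$$

Let $I$ be one of $\lambda$ disjoint row bases of $L'$. Let $J$ and $J'$ be among the fixed information sets of $R$ and $R'$, respectively. For every triple $(I,J,J')$ we exhibit a run of the remaining steps that outputs $L'$. The cheapest run costs no more than the average, so it suffices to bound the costs averaged over the $\lambda^3$ triples.

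*Step 2: select rows.* Draw $S\subseteq[N]$ with probability proportional to $\lambda^{-|S\cap U|}N^{-|S\setminus U|}$. The normalizing sum is at most $e^{2\omega+1}$.

The desired outcome is $S=I\cap(U\cup T)$. By (5), on average $|S\cap U|\le2\omega$ and $|S\setminus U|\le\omega/\lambda$. The average cost is at most
$$c_2=\frac{\omega}{\lambda}\log N+\omega(2\log\lambda+3).$$

*Step 3: find $F$ on the selected rows.* Guess $J$ uniformly, at cost $\log\lambda$. Make an $Nr$-guess of $F[S,J]$, which has at most $Nr$ cells. Extend each guessed row to the unique vector of $R$ with those entries on $J$.

By (3), a correct guess yields $F_i$ for all $i\in S$. On average $|F[S,J]|\le|F|/\lambda^2\le2\omega/\lambda$. By (2), the average cost is at most
$$c_3=\frac{2\omega}{\lambda}\Lambda+\omega(\log\lambda+\log q+1).$$

*Step 4: find $D$ on the selected rows.* In the rows $S$, guess $D$ uniformly on the cells where $F$ is non-zero. Make an $N$-guess on the other cells, of which there are at most $|S|N$. Let $\hat R$ be the span of $Y$ and the rows $L_i+D_i$, $i\in S$.

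On average there are at most $2\omega$ cells of the first kind. On cells of the second kind $D=G'$, so on average at most $(w-h')/\lambda$ of them are non-zero in $D$. Also $|S|\le3\omega$ on average. The average cost is at most
$$c_4=\frac{w-h'}{\lambda}\log N+\omega(3\log q+3).$$

After correct guesses, $\hat R\subseteq R'$. For $i\in I\setminus S$ we have $i\notin U\cup T$, so $L'_i=L_i\in Y$. Hence $\hat R$ contains the whole basis indexed by $I$, and $\hat R=R'$.

*Step 5: find all rows.* Compute $G=L\bmod\hat R$ and guess $J'$ uniformly. On the at most $Nr$ cells of $[N]\times J'$, guess $D$ uniformly where $G$ is non-zero, and make an $Nr$-guess elsewhere. Extend each row of $(L+D)[[N],J']$ to a vector of $\hat R$, and output the result.

After correct guesses the output is $L'$. On average there are at most $\omega$ cells of the first kind, and at most $h/\lambda$ cells of the second kind are non-zero in $D$. The average cost is at most
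$$c_5=\frac h\lambda\Lambda+\omega(\log\lambda+2\log q+1).$$

The five costs add up to
$$\frac{w+h-h'}{\lambda}\Lambda+\frac\omega\lambda(2\log r+\log N+2\Lambda)+\omega\bigl(6\log(q\lambda)+11\bigr),$$
which is at most $\ell(L,L')$. □

The leading term of (1) can lie anywhere between $0$ and $2w\Lambda/\lambda$. Its average over the two directions, however, is always $w\Lambda/\lambda$. This cancellation gives the sharp constant below.

### 3.2 Erdős-Rényi

**Definition 3.** *In the Erdős-Rényi model the cells of $A$ are independent. Each is zero with probability $1-p$, and takes each non-zero value with probability $p'=p/(q-1)$. For $0<p<1-1/q$, let*
$$\theta=\log\frac{1-p}{p'}>0,\qquad z=2\sqrt{(1-p)p'}+(q-2)p'<1 .$$

At $p=1-1/q$ the matrix $B$ is uniform and carries no information. The number $z$ is the Bhattacharyya coefficient between the distribution of a noise cell and any non-zero shift of it.

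We compare candidates in pairs, correcting their errors by the asymmetric part of (1). We say that $L$ *beats* $L'$ if
$$\theta|B-L|+\frac{2\Lambda}{\lambda}h(L',L)<\theta|B-L'|+\frac{2\Lambda}{\lambda}h(L,L'). \tag{6}$$
Two matrices cannot beat each other, so at most one member of $\mathcal L$ beats all others. Our estimator returns this member if it exists.

**Theorem 1.** *Let $0<p<1-1/q$, and let $B=L+A$ with $A$ as in Definition 3.*

*(a) Every $L\in\mathcal L$ beats all other members of $\mathcal L$, except with probability at most*
$$e^{11}(q\lambda)^6\,Nr\,z^{\lambda-4}.$$

*(b) Suppose $r\lambda\le M$ and $2\lambda\le N$. For every estimator there is an $L\in\mathcal L$ that it recovers with probability at most*
$$\exp\Bigl(-\frac{Nr\,z^{\lambda+1}}{18q\lambda}\Bigr).$$

*Proof.* (a) We may assume that the stated bound is below 1. Then $Nrz^\lambda<1$, so $e^{4\Lambda/\lambda}\le z^{-4}$. Hence $\varepsilon=z^\lambda e^{\Lambda+\eta}$ is at most the stated bound, and $\varepsilon<1$.

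Fix $L'\ne L$, and let $w,h,h'$ be as in Lemma 2. The likelihood ratio of $L'$ to $L$ is $Q=\exp\bigl(\theta(|B-L|-|B-L'|)\bigr)$. Each cell where $L$ and $L'$ differ contributes a factor $z$ to $\mathbb E\sqrt Q$, and each other cell contributes a factor 1. Thus
$$\mathbb E\sqrt Q=z^w. \tag{7}$$
If $L$ does not beat $L'$, then $\sqrt Q\ge e^{(h-h')\Lambda/\lambda}$. By Markov's inequality and Lemma 1, this has probability at most
$$z^we^{-(h-h')\Lambda/\lambda}=e^{-\ell(L,L')}\varepsilon^{w/\lambda}\le\varepsilon\, e^{-\ell(L,L')}.$$
Summing over $L'$ with Lemma 2 proves (a).

(b) Let $r_0=\lceil r/2\rceil$. Take disjoint sets of $\lambda$ columns with indicator vectors $v_1,\dots,v_{r_0}$. The first $r_0\lambda$ rows of $L$ consist of $\lambda$ copies of each $v_k$. Every other row $i$ is $\sum_k\xi_{ik}v_k$, with independent uniform bits $\xi_{ik}\in\{0,1\}$. All these matrices lie in $\mathcal L$. We have $r_0\lambda\le2N/3$, since $r_0\le2r/3$ for $r\ge2$, and $\lambda\le N/2$ covers $r=1$. So there are $n\ge Nr/6$ bits.

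Each bit affects its own $\lambda$ cells, whose distribution we denote by $P_0$ or $P_1$. The bits are independent given $B$. The best probability of finding all of them is therefore $(1-\beta)^n$, where $\beta=\frac12\sum_x\min(P_0(x),P_1(x))$.

If $x$ has $n_0$ zeros and $n_1$ ones, then
$$\min(P_0(x),P_1(x))=\sqrt{P_0(x)P_1(x)}\;e^{-\theta|n_0-n_1|/2}.$$
Under the product distribution $\sqrt{P_0P_1}/z^\lambda$, the values 0 and 1 are equally likely in each cell. Given $n_0+n_1=m$, the count $n_0$ is binomial, and it equals its mode $\lfloor m/2\rfloor$ with probability at least $1/(\lambda+1)$. In that case $|n_0-n_1|\le1$. Since $p'\le1-p$, we also have $z\le q\sqrt{p'(1-p)}\le qe^{-\theta/2}$. Hence
$$\beta\ge\frac{z^\lambda e^{-\theta/2}}{2(\lambda+1)}\ge\frac{z^{\lambda+1}}{3q\lambda}.$$
The success probability averaged over $L$ is at most $e^{-\beta n}$, which proves (b). □

For fixed $p$ and $q$, the two bounds meet at
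$$\lambda^*=\frac{\log(Nr)}{\log(1/z)}.$$
If $\lambda\log(1/z)\ge\log(Nr)+7\log\log N$, then every $L\in\mathcal L$ is recovered with probability $1-o(1)$. To see this, apply (a) with the least such $\lambda$, which only enlarges $\mathcal L$. If $\lambda\log(1/z)\le\log(Nr)-2\log\log N$ and $r\lambda\le M$, then every estimator has worst-case success probability $o(1)$. The condition $r\lambda\le M$ says only that thick matrices of rank $r$ exist.

Going from one biclique to the largest possible number thus at most doubles the threshold. Note that $\lambda^*$ concerns the whole class $\mathcal L$. A matrix whose shape is known in advance may be easier to find.

The proof has three further consequences for fixed $q$.

- *Sparse noise.* The theorem allows $p$ to depend on $N$. If $p=O(1/N)$, then $z=O(N^{-1/2})$, and $\lambda=9$ suffices at every rank.
- *Uncorrected error.* By (7), $L'$ fits $B$ at least as well as $L$ with probability at most $z^w$. Also $\ell(L,L')\le w(2\Lambda+\eta)/\lambda$. So for fixed $p$ and $\epsilon>0$, minimizing $|B-L'|$ over $\mathcal L$, which is the objective of [11], recovers $L$ with probability $1-o(1)$ when $\lambda\ge(2+\epsilon)\lambda^*$.
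- *Missing cells.* Suppose each cell is observed independently with probability $\rho$, and count errors only on observed cells. Then (7), and hence (a), holds with $z$ replaced by $1-\rho(1-z)$. For fixed $p$, the sampling rate $O(\log N/\lambda)$ of [14] therefore suffices even when a constant fraction of the observations is wrong.

### 3.3 The Barabási-Albert Process

In this subsection and the next, $M=N$, and $q$ is fixed as $N$ grows. The non-zero values of $A$ may be arbitrary. Both models are handled through two properties of the support of $A$, which we view as a bipartite graph.

**Definition 4.** *A random matrix is exchangeable if the distribution of its support is invariant under row permutations and under column permutations. A matrix is $(k,\gamma)$-sparse if every $x\times y$ submatrix has at most $k(x+y)$ non-zero cells, and every row and column has at most $N^{1-\gamma}$.*

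**Lemma 3.** *Fix $k\ge1$ and $0<\gamma<1$. Let $\lambda=\lceil30k/\gamma\rceil$ and $\zeta=N^{-\gamma/(5k)}$. Let $A$ be exchangeable, and let $\mathcal E$ be the event that $A$ is $(k,\gamma)$-sparse. For large $N$, every fixed $D\neq0$ satisfies*
$$P\bigl(\mathcal E\text{ and }|A-D|\le|A|\bigr)\le\zeta^{|D|}. \tag{8}$$
*Moreover, every $\lambda$-thick $L$ is the unique $\lambda$-thick matrix closest to $L+A$ in Hamming distance with probability at least $P(\mathcal E)-1/N$.*

*Proof.* Let $w=|D|$ and $m=\lceil w/(4k)\rceil$. If $|A-D|\le|A|$, then at least $w/2$ cells are non-zero in both $A$ and $D$. On $\mathcal E$, these cells occupy at least $w/(2k)$ rows and columns in total. So some $m$ of them lie in distinct rows, or some $m$ lie in distinct columns.

The support of $D$ has at most $\binom wm\le(4ek)^m$ subsets of size $m$. Fix one whose cells lie in distinct columns; the other case is symmetric. Permute the columns of any $(k,\gamma)$-sparse matrix uniformly at random. These $m$ cells all become non-zero with probability at most
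$$\frac{N^{(1-\gamma)m}}{N(N-1)\cdots(N-m+1)}\le(eN^{-\gamma})^m.$$
By exchangeability, the left side of (8) is at most $(4e^2kN^{-\gamma})^m$. For large $N$ this is at most $N^{-4\gamma m/5}\le\zeta^w$.

Now apply Lemma 2 with $r=N$. Since $\Lambda=2\log N$ and $\lambda\ge30$, for large $N$ we have $\ell(L,L')\le5(w/\lambda)\log N$, where $w=|L'-L|\ge\lambda$. Hence
$$\zeta^w\le N^{-6w/\lambda}\le e^{-\ell(L,L')}/N.$$
Summing (8) over $D=L'-L$ proves the second claim. □

**Definition 5.** *The Barabási-Albert process with parameter $s$ starts from a fixed bipartite graph with $t_0\ge s$ vertices on each side, none of them isolated. Each round adds one row vertex and one column vertex. Each of these is joined to $s$ distinct older vertices on the other side, drawn successively with probability proportional to degree. When both sides have $N$ vertices, rows and columns are listed in independent uniformly random orders.*

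This is the square case of the process in [11], with one addition. The random order expresses that the position of $L$ is unrelated to the ages of the vertices. Lemmas 4 and 5 of [11] need no such assumption and give density bounds for one biclique with sides larger than $4s$. With it, we obtain exact recovery at every rank.

**Theorem 2.** *Let $A$ follow Definition 5, and let $\lambda=60t_0(s+2)$. Every $\lambda$-thick $L$, of any rank, is the unique $\lambda$-thick matrix closest to $L+A$ with probability $1-O(1/N)$.*

*Proof.* We apply Lemma 3 with $k=t_0$ and $\gamma=1/(2s+4)$. Assign each seed edge to its row vertex, and every other edge to its younger endpoint. No vertex receives more than $t_0$ edges, which gives the condition on submatrices.

It remains to bound the degrees. With $t$ vertices on each side, there are at least $2s(t-t_0)$ edges, and all degrees are at most $t$. In each draw, the vertices not yet drawn thus have total degree at least $(s+1)t-2st_0$. So a vertex of degree $d$ gains an edge in this round with probability at most
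$$\frac{sd}{(s+1)t-2st_0}\le(1-2\gamma)\frac dt,$$
once $t$ exceeds a constant. Here we used $s/(s+1)<1-2\gamma$.

Let $n=2/\gamma$. Gaining an edge multiplies $d(d+1)\cdots(d+n-1)$ by $1+n/d$. The expectation of this product therefore grows by a factor of at most $1+n(1-2\gamma)/t$ in the round. Hence the final degree of each vertex satisfies $\mathbb E\,d^n=O(N^{n(1-2\gamma)})$, uniformly over the vertices. By Markov's inequality, $P(d>N^{1-\gamma})=O(N^{-2})$. A union bound over the $2N$ vertices gives $P(\mathcal E)=1-O(1/N)$. □

### 3.4 The Barabási-Albert Degree Distribution

The second variant keeps the power law but drops the growth process, so the sparsity of submatrices is no longer automatic.

**Definition 6.** *Draw $N$ row degrees and $N$ column degrees independently from $\{s,\dots,N\}$, giving $d$ a probability proportional to $d^{-3}$. Repeat until the two sums agree and some matrix has these degrees. Then draw the support of $A$ uniformly among all supports with these degrees.*

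**Lemma 4.** *For every $s\ge1$ and $\delta>0$ there is a $k$ such that, for large $N$, the matrix $A$ of Definition 6 is $(k,1/3)$-sparse with probability at least $1-\delta$.*

*Proof.* The positive constants $c$ and $C$ depend only on $s$ and may change from line to line.

*Conditioning.* Let $\Sigma$ and $\Sigma'$ be the two degree sums before conditioning. Their variance is $O(N\log N)$. By Chebyshev's inequality, half the mass of $\Sigma$ lies on $O(\sqrt{N\log N})$ integers. By Cauchy–Schwarz,
$$P(\Sigma=\Sigma')=\sum_xP(\Sigma=x)^2\ge c/\sqrt{N\log N}.$$

Let $d,d'$ be independent degrees, with characteristic function $\varphi$. For $0<|t|\le\pi$, keeping only the terms with $d'=s$ and $d=s+j$ gives
$$1-|\varphi(t)|^2=\mathbb E\bigl[1-\cos t(d-d')\bigr]\ge ct^2\sum_{1\le j\le\min(\pi/|t|,\,N-s)}\frac1j .$$
This is at least $ct^2$ throughout, and at least $ct^2\log N$ for $|t|\le N^{-1/4}$. By Fourier inversion,
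$$\max_xP(\Sigma'=x)\le\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(t)|^N\,dt\le C/\sqrt{N\log N}.$$
Thus conditioning on $\Sigma=\Sigma'$ multiplies the probability of any event about the row degrees alone by at most $C$. The same holds for the columns.

*Degrees.* Number the rows and columns so that their degrees are $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$. Since $P(d>x)\le C/x^2$, before conditioning we have
$$P\bigl(a_i>K\sqrt{N/i}\bigr)\le\binom Ni\Bigl(\frac{Ci}{K^2N}\Bigr)^i\le\Bigl(\frac{eC}{K^2}\Bigr)^i.$$
Summing over $i$, we can choose $K=K(s,\delta)\ge1$ such that, given $\Sigma=\Sigma'$, with probability at least $1-\delta/2$,
$$a_i,b_i\le K\sqrt{N/i}\quad\text{for all }i. \tag{9}$$
Under (9), any $n$ vertices on one side have total degree at most $2K\sqrt{Nn}$.

By the Gale–Ryser theorem [12], degrees with equal sums are realizable if $\sum_{i\le n}a_i\le\sum_j\min(b_j,n)$ for all $n\in[N]$. This follows from (9) for large $N$. Indeed, for $n\ge K\sqrt N$ the right side is the full sum. For smaller $n$ the left side is $O(N^{3/4})$ and the right side is at least $N$. Hence discarding unrealizable degrees can only raise the probability of (9).

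Now fix degrees satisfying (9). For large $N$ they are all at most $N^{2/3}$, so it remains to check the condition on submatrices.

*Edges.* Let $H$ be a set of at most $N/4$ edges, and let $ij\notin H$. In a graph containing $H$ and $ij$, choose an edge $i'j'\notin H$ such that $i'j$ and $ij'$ are absent. The neighbours of $i$ and $j$ have total degree $O(N^{3/4})$, so there are at least $N-N/4-O(N^{3/4})\ge N/2$ choices.

Replace $ij$ and $i'j'$ by $ij'$ and $i'j$. The new graph has the same degrees and contains $H$, and it arises in at most $a_ib_j$ ways. So, given that $H$ is present, $ij$ is present with probability at most $2a_ib_j/N$. By induction and (9),
$$P(H\text{ is present})\le\prod_{ij\in H}\frac{2K^2}{\sqrt{i\cdot j}}\qquad\text{whenever }|H|\le N/4. \tag{10}$$

*Dense submatrices.* Let $k\ge8eK^2$. Suppose some $x\times y$ submatrix has $m>k(x+y)$ edges, and take a minimal one. By minimality, each of its vertices has degree greater than $k\ge4$ within it. Moreover, $m\le2K\sqrt{Nx}\le2K\sqrt{Nm/k}$ gives $m\le N/4$, so (10) applies.

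Let its rows be $i_1<\dots<i_x$ and its columns $j_1<\dots<j_y$. Record its edges as a pattern $\Pi\subseteq[x]\times[y]$. Since $i_t\ge t$, $j_u\ge u$, and all degrees in $\Pi$ are at least 4, the bound (10) is at most
$$\prod_{(t,u)\in\Pi}\frac{2K^2}{\sqrt{tu}}\;\cdot\;\prod_{t\le x}\Bigl(\frac t{i_t}\Bigr)^2\;\cdot\;\prod_{u\le y}\Bigl(\frac u{j_u}\Bigr)^2 .$$

Summed over all patterns with $m$ edges, the first factor is at most
$$\frac{(8K^2\sqrt{xy})^m}{m!}\le\Bigl(\frac{4eK^2(x+y)}{m}\Bigr)^m\le2^{-m}.$$
Summed over all $i_1<\dots<i_x$, the second factor is at most $x!^2\pi^{2x}/(2x+1)!\le\pi^{2x}$. This follows by comparing coefficients in $\prod_{i\ge1}(1+\tau^2/i^2)=\sinh(\pi\tau)/(\pi\tau)$. Likewise the third factor sums to at most $\pi^{2y}$.

Summing over $m>k(x+y)$ and over $x,y$, a dense submatrix exists with probability at most $2\sum_{x,y\ge1}(\pi^22^{-k})^{x+y}$. This is below $\delta/2$ for large $k$. □

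**Theorem 3.** *For every $s\ge1$ and $\delta>0$ there is a constant $\lambda$ with the following property. Let $A$ follow Definition 6, with $N$ large. Then every $\lambda$-thick $L$, of any rank, is the unique $\lambda$-thick matrix closest to $L+A$ with probability at least $1-\delta$.*

*Proof.* The model is exchangeable. Apply Lemma 4 with $\delta/2$, and then Lemma 3. □

In both Barabási-Albert models, then, the required size does not grow with the network. Linearly many bicliques of constant size can be recovered at once.

## 4 Algorithm

The estimators above range over all of $\mathcal L$. However, a matrix that beats every other member of $\mathcal L$, or is the unique closest one, keeps this property in any sublist that contains it. So it suffices to build a short list that contains $L$.

For every set $J$ of at most $r\lambda$ columns and every subspace $V\subseteq GF[q]^J$ of dimension at most $r$, do the following.

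1. Replace each row of $B[[N],J]$ by a nearest vector of $V$. Let $W$ be the column space of the result.
2. Replace each column of $B$ by a nearest vector of $W$.
3. Add the resulting matrix to the list if it is $\lambda$-thick.

Every listed matrix lies in $\mathcal L$. Under Erdős-Rényi noise we return the listed matrix that beats all others. Under Barabási-Albert noise we return the one closest to $B$.

There are at most $(N+1)^{r\lambda}q^{r^2\lambda}$ pairs $(J,V)$. Nearest vectors, and hence the values $h$ in (6), are found by trying at most $q^r$ vectors. Thickness can be checked exhaustively in time $N^{O(r\lambda)}$. The total time is $(Nq^r)^{O(r\lambda)}$.

**Lemma 5.** *Let $L\in\mathcal L$. Suppose that an event $\mathcal E$ and a number $\zeta\le1$ satisfy (8) for all $D\ne0$. Then the probability that $\mathcal E$ holds and $L$ is not listed is at most $4q\lambda Nr\zeta^\lambda$.*

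*Proof.* We may assume $qr\zeta^\lambda\le1/2$, as otherwise the bound exceeds 1. Consider a subspace of dimension at most $r$ with $\lambda$ disjoint information sets. A non-zero vector $x$ in it is determined by the information set on which it has the fewest non-zero entries, together with its entries there. If that number is $m\ge1$, then $|x|\ge\lambda m$. Hence
$$\sum_{x\ne0}\zeta^{|x|}\le\lambda\sum_{m\ge1}(qr\zeta^\lambda)^m\le2q\lambda r\zeta^\lambda. \tag{11}$$

Let $J$ be the union of $\lambda$ disjoint column bases of $L$, and let $V$ be the restriction of $R$ to $J$. Both $V$ and the column space of $L$ satisfy (11). Apply (8) to matrices $D$ supported on a single row or column. It shows that, on $\mathcal E$, a given row is rounded wrongly to $V$ with probability at most (11). The same holds for rounding a given column to the column space of $L$.

If none of these at most $2N$ errors occurs, then Step 1 finds the column space of $L$, and Step 2 finds $L$. □

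Under Erdős-Rényi noise, (7) gives (8) with $\zeta=z$ and $\mathcal E$ the sure event. The algorithm thus satisfies Theorem 1(a) with $e^{12}$ in place of $e^{11}$. For fixed $p$ and $q$, it attains the sharp threshold in time $N^{O(\log N)}$ for fixed rank, and in quasi-polynomial time for polylogarithmic rank.

Under the Barabási-Albert models, $\zeta^\lambda\le N^{-6}$ and $\lambda$ is constant. The algorithm then attains the guarantees of Theorems 2 and 3 in polynomial time for every fixed rank.

## 5 Conclusion

We have shown that thickness governs the exact recovery of sums of bicliques over $GF[q]$. Under Erdős-Rényi noise the threshold at rank $r$ is $\log(Nr)/\log(1/z)$, up to an additive $O(\log\log N)$. Under Barabási-Albert noise a constant suffices. We have not tried to optimize that constant.

The recovery guarantees hold at every rank, but the running time grows exponentially with the rank. It remains open how much additional thickness would allow recovery in time polynomial in both $N$ and $r$.
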